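# How to read the signal from the traps: the shape of the cloud of deep spurious minima in tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spurious minima are usually regarded as the uninformative part of a rough landscape. Averaged Gradient Descent avoids them by averaging over uniformly random replicas. We ask what happens if the spurious minima themselves are taken as the replicas. We study Gaussian tensor PCA of order $k\ge3$ on the sphere in dimension $N$, with signal to noise ratio $\lambda\le N^{(k-2)/2-\delta}$. We take the spurious minima below a fixed energy density, strictly between the ground state and the threshold energy of the noise. A randomly chosen one is asymptotically uniform on the sphere. Nevertheless, their centre of mass ($k$ odd) and their traceless inertia matrix ($k$ even) are asymptotically explicit multiples of the averaged gradient and of the traceless averaged Hessian. For even $k$, the longest axis of the cloud starts to correlate with the signal exactly at $\lambda\sim N^{(k-2)/4}/\sqrt{k\,(k-1)!!}$. For odd $k$, the plane of the two longest axes asymptotically contains the signal when $\lambda\gg N^{(k-2)/4}$.

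## 1 Introduction

When local optimization fails in a high-dimensional estimation problem, the blame usually goes to the exponentially many minima created by the noise. Their number and their energies have been studied in detail. Here we study the shape of the set that they form.

In tensor PCA [2] one observes
$$T=W+\lambda\sqrt N\,v^{\otimes k},$$
where $v$ belongs to the unit sphere $S\subset\mathbb R^N$ and $W$ is a standard Gaussian element of the space of symmetric tensors, with the Frobenius inner product. The landscape is
$$H(x)=-\sqrt N\,\langle T,x^{\otimes k}\rangle,\qquad x\in S .$$
The best known polynomial time algorithms work at $\lambda\asymp N^{(k-2)/4}$, while plain local dynamics is believed to need $\lambda\gtrsim N^{(k-2)/2}$ [2, 3].

Biroli, Cammarota and Ricci-Tersenghi [1] proposed Averaged Gradient Descent (AGD) to close this gap. (Their $\lambda$ is $\sqrt{k!}$ times ours.) AGD starts from replicas drawn from the uniform probability measure $\sigma$ on $S$. It moves their centre of mass using the averaged gradient if $k$ is odd, and the averaged Hessian if $k$ is even.

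The landscape already contains a huge family of nearly orthogonal points, namely its spurious minima. Where is *their* centre of mass, and what are the axes of *their* cloud?

We answer this for minima strictly below the threshold energy and $\lambda\le N^{(k-2)/2-\delta}$. The cloud turns out to be displaced ($k$ odd) or deformed ($k$ even) by precisely the quantities that AGD computes. Moreover, although the minima are confined to the equator $\langle v,x\rangle\approx0$, their cloud is *elongated* along $v$. The elongation dominates the bulk of the spectrum of the inertia matrix once $\lambda\gg N^{(k-2)/4}$. The algorithmic scale can thus be read from the positions of the traps alone.

## 2 Related Works

For $\lambda=0$, Auffinger, Ben Arous and Černý [4] computed the mean number of critical points. Subag [5] proved that the number of deep ones concentrates and that most pairs are nearly orthogonal. His bound on pairs with a non-vanishing overlap is an input of our proof. With a spike, the exponential growth rate of the number of minima at each latitude was computed on average in [6], and with replicas in [7]. The effects studied here are polynomially small corrections to the density of minima, which such rates do not resolve.

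The averaged gradient and Hessian are partial traces of $T$, which also appear in [8, 9]. The closest results are due to Wei, Damian and Lee [10] and to Das and Schramm [11]. They recover these averages from the time-averaged moments of a Langevin dynamics that is a small perturbation of Brownian motion. Unlike ours, their results are algorithmic. We treat the opposite, zero temperature situation, where the measure is carried by isolated points of extensive energy.

Expanding the Kac–Rice formula in Wiener chaos is an established method in fixed dimension [12, 13], and dropping the absolute value of the determinant below the threshold is customary in physics [14]. Our main technical contribution is a bound on all orders of the expansion as the dimension diverges, in the presence of the spike (SM2).

## 3 Spurious minima as replicas

Let $\gamma=\sqrt{k/(k-1)}$, $E_\infty=2/\gamma$ and $\Omega(y)=\frac1{2\pi}\int_{-2}^2\log|y-t|\sqrt{4-t^2}\,dt$. The complexity of the noise,
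$$\Sigma(u)=\tfrac12+\tfrac12\log(k-1)-\tfrac12u^2+\Omega(\gamma u),$$
is strictly decreasing on $[E_\infty,\infty)$ and vanishes at some $E_0>E_\infty$. The threshold and ground state energy densities are $-E_\infty$ and $-E_0$.

**Standing assumptions.** We fix $k\ge3$, $E\in(E_\infty,E_0)$ and $\delta>0$, and let $N\to\infty$ with $0\le\lambda\le N^{(k-2)/2-\delta}$. We write $L=\lambda N^{-(k-2)/4}$. Limits of random variables are in probability.

The cloud is
$$\mathcal C=\{x\in S:\ x\text{ is a local minimum of }H,\ H(x)\le-NE,\ |\langle v,x\rangle|\le m_0\},$$
where $m_0>0$ is a small enough constant depending on $k$ and $E$. If $\lambda\to\infty$, the last condition only removes minima that converge to $\pm v$. Indeed, with high probability every critical point has $\lambda|m|^{k-1}\sqrt{1-m^2}=O(1)$, where $m=\langle v,x\rangle$.

Let $Y_\ell(x)$ be the traceless part of $x^{\otimes\ell}$, so that $Y_1=x$ and $Y_2=xx^\top-\mathrm{Id}/N$. We compare
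$$M_\ell=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}Y_\ell(x)\qquad\text{and}\qquad A_\ell=-\int Y_\ell\,H\,d\sigma .$$
Thus $M_1$ is the centre of mass, and $M_2$ is the traceless inertia (second moment) matrix about the origin. The *axes* $u_1,u_2,\dots$ are the unit eigenvectors of $M_2$, in decreasing order of eigenvalue.

Gaussian integration by parts and homogeneity give $\int\nabla H\,d\sigma=-(N+k-1)A_1$. Likewise, the traceless part of $\int\nabla^2H\,d\sigma$ is $-(N+k)(N+k-2)A_2$. These averages of Euclidean derivatives are the ones used by AGD. Finally, set
$$\chi=\frac{E-\sqrt{E^2-E_\infty^2}}{2(k-1)},\qquad \kappa_\ell=E-(k-\ell)\chi=-\Sigma'(E)+\ell\chi>0 .$$

**Theorem 1.** *(i) We have $N^{-1}\log|\mathcal C|\to\Sigma(E)$. The law of a uniformly chosen element of $\mathcal C$, averaged over $W$, is at total variation distance $o(1)$ from $\sigma$.*

*(ii) For $1\le\ell\le k$ with $\ell\equiv k\pmod 2$, in Frobenius norm,*
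$$\|M_\ell-\kappa_\ell A_\ell\|/\|A_\ell\|\to0 .$$

**Theorem 2 ($k$ odd).** *(i) If $L$ is bounded away from zero and $L=o(N^{1/4})$, then*
$$\|M_1\|\sim\kappa_1\sqrt{k!!}\,N^{-(k-1)/4},\qquad \langle M_1,v\rangle/\|M_1\|\sim\sqrt{k!!}\,L\,N^{-1/4}.$$

*(ii) If $L\to\infty$, then $\langle u_1,v\rangle^2+\langle u_2,v\rangle^2\to1$. If in addition $L=o(N^{1/4})$, then $u_1$ is asymptotically parallel to $M_1$, and $\langle u_2,v\rangle^2\to1$.*

**Theorem 3 ($k$ even).** *Let $L_c=(k\,(k-1)!!)^{-1/2}$ and suppose $L\to L_*\in[0,\infty]$. Then $\langle u_1,v\rangle^2$ tends to $0$ if $L_*\le L_c$, and to $1-L_c^2/L_*^2$ otherwise.*

The coefficient $\kappa_\ell$ has a simple heuristic reading. A weak field of harmonic degree $\ell$ changes how many minima lie below the cutoff, which gives the effective inverse temperature $-\Sigma'(E)$. It also displaces each minimum in proportion to the susceptibility $\chi$, and the divergence of this displacement gives $\ell\chi$.

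The optimal number of replicas of [1] reappears as well. The mean of $R$ independent draws from $\mathcal C$ estimates $M_1$ with mean square error $(1-\|M_1\|^2)/R$. In the regime of Theorem 2(i), this equals $\|M_1\|^2$ at $R\asymp N^{(k-1)/2}$.

## 4 Theoretical analysis: From the Kac–Rice density to the shape of the cloud

Put $n=N-1$ and
$$\epsilon=N^{-(k-2)/4},\qquad\Lambda=\lambda\epsilon^2=L\epsilon\le N^{-\delta}.$$
For $x,y\in S$ write $z=z_x=\sqrt N\langle v,x\rangle$, $r=\langle x,y\rangle$ and $w=\max(|r|,N^{-1/2})$. Let $B=\{x:|z_x|\le\log N\}$. Constants $c,C$ do not depend on $N$, and unmarked norms are Euclidean or Frobenius. We omit errors smaller than every power of $N$.

**The one-point function.** The *jet* of a symmetric tensor $U$ at $x$ is
$$J_xU=(a,b,G)=\Big(U[x^k],\ \sqrt k\,U[x^{k-1}]\big|_{x^\perp},\ \sqrt{\tbinom k2}\,U[x^{k-2}]\big|_{x^\perp}\Big),$$
where brackets denote contraction. It consists of a number, a vector and a symmetric matrix. Since $J_xJ_x^*=\mathrm{Id}$, the jet $J_xW$ is standard Gaussian. The function $\langle U,x^{\otimes k}\rangle$ has spherical gradient $\sqrt k\,b$ and spherical Hessian $-\sqrt{k(k-1)}\,K$, where
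$$K=\gamma a\,\mathrm{Id}-\sqrt2\,G .$$

Let $\mathcal I=[E\sqrt N,E_0\sqrt N]$, and let $|S|$ be the area of $S$. The Kac–Rice integrand, without its absolute value, is
$$F(a,b,G)=|S|\,(k-1)^{n/2}\,\mathbf 1_{\mathcal I}(a)\,\delta_{\{0\}}(b)\det K .$$
Define $\mathcal N=\mathbb EF(J_xW)$ and $\Psi(\xi)=\mathcal N^{-1}\mathbb EF(\xi+J_xW)$. We measure a shift $\xi=(\alpha,\beta,\Gamma)$ by
$$|\xi|_*=\sqrt N|\alpha|+\|\beta\|+N^{-1/2}(|\operatorname{tr}\Gamma|+\|\Gamma\|).$$

**Lemma 4** (proved in SM1). *We have $\mathcal N=e^{N\Sigma(E)+o(N)}$. The derivatives of $\Psi$ of any fixed order are bounded multilinear forms for $|\cdot|_*$, uniformly in $N$ and in $|\xi|_*\le1/4$. With $g=\sqrt{k(k-1)}\,\chi$,*
$$\Psi'(0)\xi=(E+o(1))\sqrt N\alpha-(g+o(1))\sqrt{2/N}\operatorname{tr}\Gamma,\tag{1}$$
$$\Psi''(0)[\xi,\xi']=(\Psi'(0)\xi)(\Psi'(0)\xi')-\langle\beta,\beta'\rangle-\tfrac{2g^2}N\operatorname{tr}\Gamma\Gamma'+o(|\xi|_*|\xi'|_*).\tag{2}$$
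*The terms $o(1)$ in (1) do not depend on $x$ or $\xi$.*

With $v_x=v-\langle v,x\rangle x$, the jet of the spike is
$$\xi_x=\Lambda\Big(z^k/\sqrt N,\ \sqrt k\,z^{k-1}v_x,\ \sqrt{N\tbinom k2}\,z^{k-2}v_xv_x^\top\Big).\tag{3}$$
Hence $|\xi_x|_*\le C\Lambda(1+|z|)^k$, which is $o(1)$ on $B$.

Symmetric tensors split orthogonally into spaces $\mathcal H_\ell$, $\ell=k,k-2,\dots$, on which $h(x)=\langle U,x^{\otimes k}\rangle$ is a spherical harmonic of degree $\ell$. Write $W=\sum W_\ell$ accordingly. For $U\in\mathcal H_\ell$, the spherical Hessian of $h$ has trace $-\ell(\ell+N-2)h$. So $\sqrt{2k(k-1)}\operatorname{tr}G=(kn-\ell(\ell+N-2))h$, and (1) gives
$$\Psi'(0)J_xU=\kappa_{\ell,N}\sqrt N\,h(x),\qquad\kappa_{\ell,N}\to\kappa_\ell.\tag{4}$$

**The expansion.** Say that a vector valued function $Y$ on $S$ has *order $\ell$* if $\|Y\|\le C$ and
$$|\langle Y(x),Y(y)\rangle|\le C(1+|z_x|)^C(1+|z_y|)^Cw^\ell .$$
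The kernel $\langle Y_\ell(x),Y_\ell(y)\rangle$ is the monic Gegenbauer polynomial $P_\ell(r)$. The polynomial $N^{\ell/2}P_\ell(\cdot/\sqrt N)$ converges coefficientwise to the monic Hermite polynomial $\mathrm{He}_\ell$, so $Y_\ell$ has order $\ell$. By inspection, $\langle v,x\rangle$, $Y_2v$ and $v^\top Y_2v$ have orders $2$, $3$ and $4$.

With colons denoting Wick products, define
$$\pi_q(x)=\frac1{q!}\Psi^{(q)}(\xi_x)\big[:\!(J_xW)^{\otimes q}\!:\big],\qquad X_q=\int_BY\pi_q\,d\sigma .$$
Define $\pi_q^0$ and $X_q^0$ in the same way, with $\xi_x$ replaced by $0$ and $B$ by $S$.

**Proposition 5** (proved in SM2–SM4). *If $Y$ has order $\ell$, then for each fixed $Q\ge0$,*
$$\frac1{\mathcal N}\sum_{x\in\mathcal C}Y(x)=\sum_{q\le Q}X_q+O_P(N^{-\ell/4}\epsilon^{Q+1}).$$
*For each fixed $q$, the $L^2$ norms of $X_q$ and $X_q^0$ are $O(N^{-\ell/4}\epsilon^q)$, and that of $X_q-X_q^0$ is $O(N^{-\ell/4}\epsilon^q\Lambda)$.*

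To locate the axes we also need operator norms. For a traceless symmetric matrix $X$, let $X^\perp$ be the traceless part of its restriction to $v^\perp$, extended by zero. Then $\|X-X^\perp\|_{\rm op}\le4\|Xv\|$.

**Lemma 6** (proved in SM5). *Every unit $U\in\mathcal H_\ell$ satisfies*
$$\Big(\int|J_xU|_*^4\,d\sigma\Big)^{1/4}\le C\epsilon N^{-\ell/4}.\tag{5}$$
*For $Y=Y_2$, let $X_2^{11}$ be the part of $X_2$ that involves only $W_1$, which is zero for even $k$. Then*
$$\|(X_1-X_1^0)^\perp\|_{\rm op}=O_P(\epsilon\Lambda/N),\qquad\|(X_2-X_2^{11})^\perp\|_{\rm op}=O_P(\epsilon^2/N).$$

**Proof of Theorem 1.** Apply Proposition 5 with $Q=0$ to the indicators of arbitrary Borel sets $S_N\subset S$. Since $\Psi(\xi_x)\to1$ uniformly on $B$, we get $|\mathcal C\cap S_N|/\mathcal N-\sigma(S_N)\to0$. In particular $|\mathcal C|/\mathcal N\to1$, and (i) follows.

For (ii), take $Y=Y_\ell$ and $Q=1$. On $B$ we have $\Psi(\xi_x)=1+\Psi'(0)\xi_x+\varrho(z)$, with $|\varrho(z)|\le C\Lambda^2(1+|z|)^{2k}$. By symmetry, $\int_BY_\ell\varrho\,d\sigma$ is a multiple of $Y_\ell(v)$. Pairing it with $Y_\ell(v)$ shows that its norm is $O(N^{-\ell/2}\Lambda^2)$. By (4), $\int Y_\ell\,\Psi'(0)J_xT\,d\sigma=\kappa_{\ell,N}A_\ell$. Therefore
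$$X_0+X_1^0=\kappa_{\ell,N}A_\ell+O(N^{-\ell/2}\Lambda^2),\tag{6}$$
and the remaining terms are $O_P(N^{-\ell/4}\epsilon(\epsilon+\Lambda))$.

Let $\nu_\ell=\mathbb E[Z^k\mathrm{He}_\ell(Z)]>0$ for a standard normal $Z$, so that $\nu_1=k!!$ and $\nu_2=k\,(k-1)!!$. Then $\iint P_\ell(r)r^k\,d\sigma\,d\sigma\sim\nu_\ell N^{-(k+\ell)/2}$. By rotation invariance, $A_\ell$ is a Gaussian traceless tensor with isotropic covariance, and
$$\mathbb EA_\ell=(\nu_\ell+o(1))\Lambda N^{-\ell/2}Y_\ell(v),\qquad\mathbb E\|A_\ell-\mathbb EA_\ell\|^2\sim\nu_\ell\,\epsilon^2N^{-\ell/2}.\tag{7}$$
Hence $\|A_\ell\|\asymp\epsilon N^{-\ell/4}+\Lambda N^{-\ell/2}$ with high probability. All the errors above are $O_P(\epsilon+\Lambda)$ times this norm. ∎

### 4.1 Case I: $k$ odd

**Proof of Theorem 2.** The first claim of (i) follows from Theorem 1 and (7). For the second, repeat the argument with $Y=\langle v,x\rangle$, which has order 2. This gives
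$$\mathcal N^{-1}\sum_{x\in\mathcal C}\langle v,x\rangle=\kappa_{1,N}\langle A_1,v\rangle+O_P\big(N^{-1/2}(\epsilon+\Lambda)^2\big)\sim\kappa_1k!!\,\Lambda N^{-1/2}.$$

For (ii), take $Y=Y_2$ and $Q=3$. Now $\epsilon=o(\Lambda)$ and $\epsilon\le N^{-1/4}$. Call a term *negligible* if its operator norm is $o_P(\Lambda^2/N)$.

*Reduction to rank two.* If $J_xW=(a,b,G)$, then $J_{-x}W=(-a,b,-G)$. Since $\Psi$ is even in $\beta$, we have $\pi_q^0(-x)=(-1)^q\pi_q^0(x)$, and so $X_1^0=X_3^0=0$. Proposition 5 and Lemma 6 show that the following terms are negligible:

- the remainder, which is $O_P(N^{-1/2}\epsilon^4)$, and $X_3=O_P(N^{-1/2}\epsilon^3\Lambda)$;
- $X_1^\perp$, $v^\top X_1v$ and $(X_2-X_2^{11})^\perp$;
- $(X_2-X_2^0)v=O_P(N^{-3/4}\epsilon^2\Lambda)$;
- $X_2^0v$, because rotation invariance gives $\mathbb E\|X_2^0v\|^2=N^{-1}\mathbb E\|X_2^0\|^2=O(\epsilon^4/N^2)$.

For a fixed unit vector $e\perp v$, parity gives
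$$e^\top X_1v=\int_B\langle e,x\rangle\langle v,x\rangle\,(\Psi'(\xi_x)-\Psi'(0))J_xW\,d\sigma .$$
By Lemma 4 and (5), the contribution of $W_\ell$ has standard deviation $O(\Lambda\epsilon N^{-1-\ell/4})$. Summing over an orthonormal basis of $v^\perp$ shows that only $W_1$ matters here.

Write $\langle W_1,x^{\otimes k}\rangle=\langle d,x\rangle$ on $S$. Let $\Delta\hat e$, with $\|\hat e\|=1$, be the projection of $d$ on $v^\perp$. Since $A_1-\mathbb EA_1=d/\sqrt N$, we have $\Delta\sim\sqrt{k!!}\,\epsilon N^{1/4}$.

The surviving terms are equivariant under orthogonal maps that fix $v$, and have degrees $0$, $1$ and $2$ in $d$. They are therefore multiples of $Y_2(v)$, $\Delta(v\hat e^\top+\hat ev^\top)$ and $\Delta^2(\hat e\hat e^\top)^\perp$. Thus, in operator norm,
$$\frac N{\mathcal N}\sum_{x\in\mathcal C}Y_2(x)=c_0\Lambda^2vv^\top+c_1\Lambda\Delta(v\hat e^\top+\hat ev^\top)+c_2\Delta^2\hat e\hat e^\top+o_P(\Lambda^2),\tag{8}$$
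with deterministic $c_i=c_i(N)$. The trace corrections are absorbed in the error because the $c_i$ are bounded, as we now check.

*The three coefficients.* Fix orthonormal $e,e'\perp v$, and put $s=\sqrt N\langle e,x\rangle$ and $s'=\sqrt N\langle e',x\rangle$. The element of $\mathcal H_1$ representing $\langle e,x\rangle$ has jet
$$\xi_x^e=\Big(\frac s{\sqrt N},\ \frac{e-\langle e,x\rangle x}{\sqrt k},\ \frac{s\,\mathrm{Id}}{\gamma\sqrt{2N}}\Big).$$
The coefficients are given by
$$(1-\tfrac1N)c_0\Lambda^2=\int_B(z^2-1)\Psi(\xi_x)\,d\sigma,\qquad c_1\Lambda=\int_Bzs\,\Psi'(\xi_x)\xi_x^e\,d\sigma,$$
$$c_2=\frac12\int_B(s^2-s'^2)\,\Psi''(\xi_x)[\xi_x^e,\xi_x^e]\,d\sigma .$$
Expand around $\xi_x=0$. The terms preceding $\Psi''(0)$ vanish by parity and $\int z^2d\sigma=1$. The terms following it gain a factor $\Lambda$.

Let $p(z)=Ez^k-k(k-1)\chi z^{k-2}$. Up to $o(1)$ times a fixed polynomial in $|z|$ and $|s|$, equations (1)–(4) give
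$$\Lambda^{-2}\Psi''(0)[\xi_x,\xi_x]=E^2z^{2k}-\big(2k(k-1)E\chi+k\big)z^{2k-2},$$
$$\Lambda^{-1}\Psi''(0)[\xi_x,\xi_x^e]=\kappa_1s\,p(z),\qquad\Psi''(0)[\xi_x^e,\xi_x^e]=\kappa_1^2s^2-1/k .$$
The moments of $(z,s,s')$ converge to those of independent standard normals. Hence $c_2\to\kappa_1^2$, $c_1\to\kappa_1^2k!!$ and
$$c_0\to k\,(2k-3)!!\,\big[(2k-1)E^2-2(k-1)^2E\chi-(k-1)\big].$$
Since $2(k-1)\chi\le E$ and $E>1$, the bracket exceeds $E^2$, which exceeds $\kappa_1^2$. Also $k\,(2k-3)!!\ge(k!!)^2$. So $c_0-c_1^2/c_2$ has a positive limit.

*Conclusion.* The main term of (8) has rank two. By completing the square, it dominates $c\Lambda^2vv^\top$. The third eigenvalue of the left side of (8) is $o_P(\Lambda^2)$, so $\langle u,v\rangle^2=o_P(1)$ uniformly over unit vectors $u\perp u_1,u_2$. This is the first claim of (ii).

If $L=o(N^{1/4})$, then $\Delta\gg\Lambda$. By (8), Theorem 1 and (7), both $u_1$ and $M_1$ become parallel to $\hat e$. Since $\hat e\perp v$, the second claim follows. ∎

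### 4.2 Case II: $k$ even

**Proof of Theorem 3.** Take $Y=Y_2$ and $Q=2$, and note that $\epsilon\le N^{-1/2}$. The remainder in Proposition 5 is $O_P(N^{-1/2}\epsilon^3)$. The vectors $(X_1-X_1^0)v$ and $X_2v$ are $O_P(N^{-3/4}\epsilon(\epsilon+\Lambda))$. Together with (6) and Lemma 6, this gives
$$\Big\|\mathcal N^{-1}\sum_{x\in\mathcal C}Y_2(x)-\kappa_{2,N}A_2\Big\|_{\rm op}=o_P\big((\epsilon+\Lambda)/N\big).$$
By (7), in operator norm,
$$\frac{N}{\kappa_2\sqrt{\nu_2}\,\epsilon}M_2=\mathsf G+\frac L{L_c}vv^\top+o_P(1+L),$$
where $\mathsf G$ is the traceless part of a GOE matrix with spectral edge $2$. This settles the case $L_*=\infty$.

Otherwise let $\theta=L_*/L_c$. For every $t\ge0$, the top eigenvalue of $\mathsf G+tvv^\top$ converges to $\varphi(t)$, equal to $2$ for $t\le1$ and to $t+1/t$ for $t\ge1$ [15]. Using $u_1$ as a test vector,
$$\varphi(t)\ge\varphi(\theta)+(t-\theta)\langle u_1,v\rangle^2-o_P(1).$$
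Let $t\to\theta$ from both sides, or from above if $\theta=0$. Since $\varphi$ is differentiable, $\langle u_1,v\rangle^2\to\varphi'(\theta)$, which is the claim. ∎

## 5 Conclusions and discussion

For $\lambda\le N^{(k-2)/2-\delta}$, a typical deep spurious minimum says nothing about the signal, but together these minima record the averaged derivatives on which AGD relies. For even $k$, the transition of the longest axis does not depend on the depth $E$, which only sets the amplitude $\kappa_2$.

These are geometric results. They give no efficient algorithm, since no efficient way to sample minima below the threshold energy is known. For odd $k$ we proved only that $\lambda\gg N^{(k-2)/4}$ suffices for alignment, and we did not locate a sharp transition. The marginal minima at $E=E_\infty$ are not covered, nor are minima weighted by their basins of attraction. The coefficients $\kappa_\ell$ have positive finite limits as $E\downarrow E_\infty$, which suggests that the picture extends to the threshold.

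# Supplementary Material

## SM1: The one-point function

We prove Lemma 4. For a standard Gaussian $G$ of size $n$, we have $\mathbb E\det(t\,\mathrm{Id}-\sqrt2G)=\mathrm{He}_n(t)$. Let $e_j$ denote the sum of the principal $j\times j$ minors. Diagonalizing $\Gamma$ and expanding in its eigenvalues gives
$$p_n(\Gamma):=\mathbb E\det\big(\gamma a\,\mathrm{Id}-\sqrt2\Gamma-\sqrt2G\big)=\sum_{j=0}^n(-1)^je_j(\sqrt2\Gamma)\,\mathrm{He}_{n-j}(\gamma a).$$
With $Z_N=|S|(k-1)^{n/2}(2\pi)^{-N/2}$, it follows that
$$\mathcal N=Z_N\int_{\mathcal I}e^{-a^2/2}\mathrm{He}_n(\gamma a)\,da,\qquad\Psi(\xi)=\Big\langle e^{a\alpha-\alpha^2/2}\;e^{-\beta\cdot\beta/2}\;\frac{p_n(\Gamma)}{\mathrm{He}_n(\gamma a)}\Big\rangle_a .\tag{9}$$
Here $\langle\cdot\rangle_a$ is the average over $\mathcal I$ with weight $e^{-a^2/2}\mathrm{He}_n(\gamma a)$. Formula (9) extends $\Psi$ to an entire function.

For $t\ge2\sqrt N$, induction in the recursion $\mathrm{He}_{j+1}=t\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ gives
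$$0<\mathrm{He}_{j-1}(t)/\mathrm{He}_j(t)\le N^{-1/2},\qquad1\le j\le n.\tag{10}$$
For $j=n-O(1)$, the zeros of $\mathrm{He}_j(\sqrt N\,\cdot)$ lie in $[-2,2]$ and are asymptotically semicircular. Also $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$. Hence, uniformly in $y\ge\gamma E>2$,
$$\log\mathrm{He}_n(y\sqrt N)=\tfrac n2\log N+n\,\Omega(y)+o(N),\qquad\sqrt N\,\frac{\mathrm{He}_{j-1}}{\mathrm{He}_j}(y\sqrt N)\to\Omega'(y).\tag{11}$$

Stirling's formula and Laplace's method now give $\mathcal N=e^{N\Sigma(E)+o(N)}$, and show that $a/\sqrt N\to E$ under $\langle\cdot\rangle_a$. We have $\Omega'(\gamma E)=g$ and $2e_2(A)=(\operatorname{tr}A)^2-\operatorname{tr}A^2$. Expanding (9) to second order therefore yields (1) and (2).

Newton's identities imply $|e_j(A)|\le(|\operatorname{tr}A|+\|A\|)^j$ for every complex matrix $A$. By (9) and (10), $|\Psi|\le C$ on the complex ball $|\xi|_*\le1/2$. Cauchy's estimates give the bounds on the derivatives. ∎

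## SM2: All orders of the chaos expansion

Different chaoses are orthogonal, and
$$\rho_q(x,y):=\mathbb E\pi_q(x)\pi_q(y)=\frac1{q!}\big\langle\Psi^{(q)}(\xi_x),(J_xJ_y^*)^{\otimes q}\Psi^{(q)}(\xi_y)\big\rangle .$$
Let $\rho_q^{\zeta,\zeta'}$ be the same bilinear expression evaluated at $\zeta\xi_x$ and $\zeta'\xi_y$, for complex $\zeta,\zeta'$.

**Lemma 7.** *There is $C$ such that, for all $q\ge0$ and $y\ne\pm x$, if $|\zeta\xi_x|_*\le1$ and $|\zeta'\xi_y|_*\le1$, then*
$$|\rho_q^{\zeta,\zeta'}(x,y)|\le C\,(Cw^{k-2})^q\,e^{Nw^2/8}.$$

*Proof.* Let $V=\{x,y\}^\perp$, and let $e$ be a unit vector of $\mathrm{span}(x,y)$ orthogonal to $x$. Say that a component of the jet at $x$ has type $(i,j)$ if it has $i$ indices along $e$ and $j$ indices in $V$. Up to a constant, it is the pairing with the symmetrization of $x^{\otimes(k-i-j)}\otimes e^{\otimes i}\otimes A$, where $A$ is a symmetric $j$-tensor on $V$. Define types at $y$ in the same way.

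The block of $J_xJ_y^*$ between types $(i,j)$ and $(i',j')$ vanishes unless $j=j'$. In that case it is a multiple of the identity. The multiple is a bounded combination of products of inner products, and each product contains at least $k-j-i-i'$ factors $r$. So
$$\text{this block has norm at most }Cw^{k-j-i-i'}.\tag{12}$$
Let $D_x$ multiply type $(i,j)$ by $w^{(k-j)/2-i}$. Then $\|D_x^{-1}J_xJ_y^*D_y^{-1}\|_{\rm op}\le C$. On matrices, $D_x$ acts as $G\mapsto RGR$, where
$$R=w^{(k-2)/4}\operatorname{diag}(w^{-1/2},1,\dots,1),\qquad\operatorname{tr}R^4\le2Nw^{k-2}.$$

Let $Z$ be a standard complex Gaussian jet. Every entire function $\psi$ satisfies the Bargmann identity $\mathbb E|\psi(Z)|^2=\sum_q\|\psi^{(q)}(0)\|^2/q!$. Take $\psi_x(Z)=\Psi(\zeta\xi_x+\sqrt t\,D_xZ)$, with $t=cw^{2-k}$ and a small $c\le1/8$, and define $\psi_y$ similarly. Then
$$|\rho_q^{\zeta,\zeta'}|\le(C/t)^q\,\|\psi_x(Z)\|_{L^2}\|\psi_y(Z)\|_{L^2}.$$
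It remains to show $\mathbb E|\psi_x(Z)|^2\le Ce^{Nw^2/8}$. By Minkowski's inequality we may fix $a\in\mathcal I$ in (9). The three factors there then depend on independent parts of $Z$.

*The two exponential factors.* For a scalar $Z$, $s\in\mathbb C$ and $0\le\tau\le1/2$, a Gaussian integral gives
$$\mathbb E\big|e^{s\sqrt\tau Z-\tau Z^2/2}\big|^2\le(1-\tau^2)^{-1/2}e^{\tau|s|^2/(1-\tau)}\le e^{\tau^2+2\tau|s|^2}.$$
In the first factor, $\tau=cw^2$ and $|s|^2\le CN$. In the second, $\tau=c$ for one coordinate and $\tau=cw$ for the others, and the values of $|s|^2$ sum to at most $1$. Both factors are bounded at $Z=0$. Together they contribute at most $Ce^{CcNw^2}$.

*The determinant.* First suppose $\zeta=0$, and let $Z$ now denote the matrix part. Distinct principal minors of $Z$ have no monomial in common, so they are orthogonal.

A principal $j\times j$ submatrix of $Z$ is the symmetric part of a complex Ginibre matrix. By the mean value property, its determinant is a conditional expectation of the Ginibre determinant. Its second absolute moment is therefore at most $j!$. Thus $\mathbb E|e_j(RZR)|^2\le j!\,e_j(R^4)\le(\operatorname{tr}R^4)^j$, and by (10),
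$$\frac{\mathbb E|p_n(\sqrt t\,RZR)|^2}{\mathrm{He}_n(\gamma a)^2}\le\sum_j\Big(\frac{2t\operatorname{tr}R^4}N\Big)^j\le\sum_j(4c)^j\le2 .$$

For general $\zeta$, the matrix part $\Gamma$ of $\zeta\xi_x$ satisfies $\sqrt2\Gamma=\vartheta uu^\top$, with $u$ a real unit vector and $|\vartheta|\le\sqrt{2N}$. Then
$$p_n(\Gamma+\Gamma')=p_n(\Gamma')-\vartheta\,p_{n-1}(\Gamma'|_{u^\perp}).$$
The restriction of $RZR$ to $u^\perp$ has the law of $R'Z'R'$, where $Z'$ is standard and $R'^2=R^2|_{u^\perp}$. Since $\operatorname{tr}R'^4\le\operatorname{tr}R^4$, the preceding bound applies to it. By (10), $|\vartheta|\mathrm{He}_{n-1}\le\sqrt2\,\mathrm{He}_n$. So the third factor contributes at most $C$, and taking $c$ small finishes the proof. ∎

Under $\sigma\otimes\sigma$, the density of $r$ is at most $C\sqrt Ne^{-Nr^2/2}$. By Cauchy–Schwarz, for fixed $j,p\ge0$,
$$\iint(1+|z_x|)^j(1+|z_y|)^j\,w^p\,e^{Nw^2/8}\,d\sigma\,d\sigma\le CN^{-p/2}.\tag{13}$$

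## SM3: Atypical minima and atypical pairs

Let $\delta_1=(\gamma E-2)/2$, and call a jet *stable* if $K\succeq\delta_1\sqrt N\,\mathrm{Id}$. Let $\mathcal C'$ be the set of critical points $x\in B$ of $H$ at which $J_xT$ is stable and $a\in\mathcal I$. For large $N$ we have $\mathcal C'\subset\mathcal C$. We use the standard one-point and two-point Kac–Rice formulas with weights [16, Chapter 6].

**Lemma 8.** *Let $G$ be Gaussian with $\|\mathbb EG\|\le\delta_1\sqrt N/4$. Suppose its covariance is the identity minus a positive semidefinite operator of rank at most $2N$. There is $c_*=c_*(k,E)>0$ such that, uniformly in $a\ge E\sqrt N$,*
$$\mathbb P(\text{not stable})\le e^{-c_*N},\qquad\mathbb E(\det K)^4\le e^{o(N)}\mathrm{He}_n(\gamma a)^4 .$$

*Proof.* There is an independent centred Gaussian $G'$, with $\mathbb E\|G'\|^2\le2N$, such that $G-\mathbb EG+G'$ is standard. By convexity, the expected top eigenvalue of $\sqrt2G$ is at most $(2+\delta_1/2)\sqrt N$. Gaussian concentration gives the first bound.

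The function $\mathcal L(G)=\operatorname{tr}\log\max(|K|,\delta_1\sqrt N)$ dominates $\log|\det K|$ and is $\sqrt2/\delta_1$-Lipschitz. So $\mathbb Ee^{4\mathcal L}\le Ce^{4\mathbb E\mathcal L}$, and $\mathbb E\mathcal L$ is within $O(\sqrt N)$ of its value for a standard $G$. By Wigner's theorem and (11), that value is $\log\mathrm{He}_n(\gamma a)+o(N)$. The error is uniform in $a$, because the Lipschitz constant is. ∎

**Lemma 9.** *The ratio $\mathbb E|\mathcal C\setminus\mathcal C'|/\mathcal N$ is smaller than every power of $N$, and $\mathbb E|\mathcal C'|\le N^C\mathcal N$.*

*Proof.* For a standard $G$, Lemma 8 gives $\mathbb E|\det K|\le2\mathrm{He}_n(\gamma a)$, and similarly in size $n-1$. The spike adds to $K$ a rank one matrix of norm at most $N^C$. Hence $\mathbb E|\det K|\le N^C\mathrm{He}_n(\gamma a)$ at every $x$.

Let $m=\langle v,x\rangle$ and $\xi_x=(\alpha,\beta,\Gamma)$. Maximizing over $\lambda$ gives $a\alpha-\|\beta\|^2/2\le a^2m^2/(2k(1-m^2))$. The mean density of critical points with respect to $d\sigma\,da$ is therefore at most
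$$N^CZ_N\,e^{-a^2/2}\,\mathrm{He}_n(\gamma a)\exp\frac{a^2m^2}{2k(1-m^2)} .$$

By [5, Lemma 7], $E_0<u_{\rm th}$, where $u_{\rm th}^2=2\frac{k-1}{k-2}\log(k-1)$. The inequality $2\log t<t-1/t$ at $t=k-1$ gives $u_{\rm th}^2<k$. We may thus take $m_0\le1/2$ so small that
$$E_0^2<k(1-m_0^2)\qquad\text{and}\qquad\sup_{u\ge E_0}\big(\Sigma(u)+m_0^2u^2\big)<\Sigma(E).$$
By the second condition, points with $a>E_0\sqrt N$ contribute at most $e^{-cN}\mathcal N$. The density of $m$ is at most $C\sqrt Ne^{-Nm^2/2}$. So by the first condition, points with $a\in\mathcal I$ contribute at most $N^C\mathcal N$ in total, and at most $N^Ce^{-c\log^2N}\mathcal N$ outside $B$. Unstable points in $B$ contribute at most $e^{-cN}\mathcal N$, by Lemma 8 and Hölder's inequality. ∎

For pairs we use the following results of Subag [5, Theorem 5, Lemmas 6(1) and 7] on $f_0(x)=\langle W,x^{\otimes k}\rangle$. There is a continuous function $\Theta$ on $(-1,1)\times(E_\infty,\infty)$ with two properties.

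- Let $I_1\subset(-1,1)$ and $I_2\subset(E_\infty,\infty)$ be open intervals. The expected number of pairs of critical points of $f_0$ with overlap in $I_1$ and both values in $\sqrt NI_2$ is at most $\exp(N\sup_{I_1\times I_2}\Theta+o(N))$.
- If $r\ne0$ and $u<u_{\rm th}$, then $\Theta(r,u)<\Theta(0,u)=2\Sigma(u)$.

**Lemma 10.** *For every fixed $r_0>0$, the expected number of pairs $(x,y)\in\mathcal C'\times\mathcal C'$ with $|r|>r_0$, including $x=y$, is at most $e^{-cN}\mathcal N^2$.*

*Proof.* By Bézout's theorem, $|\mathcal C'|\le2k^N$. By Gaussian concentration, $\max_S|f_0|\le C\sqrt N$ outside an event of probability $k^{-2N}$, which we may therefore discard. By polarization, the first three derivatives of $f_0$ then have operator norm $O(\sqrt N)$.

Let $x\in\mathcal C'$. By (3), $f_0$ has gradient $o(1)$ at $x$, and Hessian at most $-\delta_1\sqrt N\,\mathrm{Id}$. Its Hessian stays below $-\frac12\delta_1\sqrt N\,\mathrm{Id}$ on a ball of constant radius $r_1$ around $x$. So $f_0$ has exactly one critical point $x^0$ in this ball. It lies at distance $o(N^{-1/2})$ from $x$, and its value is within $o(1)$ of $\mathcal I$.

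The map $x\mapsto x^0$ is injective. Indeed, if $x^0=y^0$, then $|z|\le\log N+1$ along the geodesic from $x$ to $y$. There the spike changes the Hessian by $o(\sqrt N)$, so $H$ is strictly convex along this geodesic, and $x=y$.

Both $y^0$ and $-y^0$ are critical points of $f_0$. Hence either $y^0=\pm x^0$, or $|\langle x^0,y^0\rangle|\le\cos(r_1/2)$. The first case accounts for at most $2|\mathcal C'|$ pairs, which is acceptable because $\Sigma(E)>0$. In the second case the overlap lies in a compact subset of $(-1,1)\setminus\{0\}$. On this set, $\Theta<2\Sigma(E)$ for $u\in[E,E_0]$. By compactness, the same holds with a fixed margin on a neighbourhood, and Subag's bound concludes. ∎

## SM4: Proof of Proposition 5

**Size of the terms.** We have $\mathbb E\|X_q\|^2=\iint_{B^2}\langle Y(x),Y(y)\rangle\rho_q\,d\sigma\,d\sigma$. By Lemma 7 and (13), this is $O(N^{-\ell/2}\epsilon^{2q})$, and likewise for $X_q^0$.

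The covariance of $\pi_q-\pi_q^0$ is $\rho_q^{1,1}-\rho_q^{1,0}-\rho_q^{0,1}+\rho_q^{0,0}$. On $B^2$, Cauchy's estimate in $(\zeta,\zeta')$ bounds it by $4|\xi_x|_*|\xi_y|_*$ times the right side of Lemma 7. This gives the extra factor $\Lambda$. The integral of $Y\pi_q^0$ outside $B$ is smaller than every power of $N$.

**The pair density.** Let $x,y\in B$ with $|r|\le r_0$, where $r_0$ is a small constant. The two-point intensity of $\mathcal C'$ is $\mathbb E[F(J_xT)F(J_yT)]$ with two indicators of stability inserted. We first remove them.

By (12), the covariance of $(a_x,b_x,a_y,b_y)$ is $\mathrm{Id}+O(r_0)$ in operator norm, and its mean is $o(1)$. For $a,a'\in\mathcal I$, its density at $(a,0,a',0)$ is thus at most $e^{Cr_0N}(2\pi)^{-N}e^{-(a^2+a'^2)/2}$.

Condition on this value. The inverse covariance maps the centred value to $(a,0,a',0)+O(r_0\sqrt N)$. The matrix $G_x$ is independent of $a_x$ and has covariance $O(r_0)$ with $a_y$. Its conditional mean therefore has norm $O(r_0\sqrt N)$. Its covariance is lowered by an operator of rank at most $2N$. So Lemma 8 applies to $G_x$, and likewise to $G_y$. By Hölder's inequality, removing the indicators costs at most
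$$e^{Cr_0N-c_*N/2+o(N)}\mathcal N^2\le e^{-cN}\mathcal N^2$$
if $r_0$ is small enough.

Next let $\phi(t)$ be the expectation of $F\otimes F$ when the cross-covariance of the two jets is $tJ_xJ_y^*$. It is an integral over $\mathcal I^2$ of a nondegenerate Gaussian density times a conditional moment of a polynomial. So $\phi$ is real analytic on $[-1,1]$. Differentiating the joint density at $t=0$ gives $\phi^{(q)}(0)=q!\,\mathcal N^2\rho_q$. By Lemma 7, the Taylor series has radius larger than $1$ when $r_0$ is small. Hence
$$\mathbb E[F(J_xT)F(J_yT)]=\phi(1)=\mathcal N^2\sum_{q\ge0}\rho_q(x,y).$$

**The cross terms.** For $x,y\in B$, Gaussian integration by parts gives $\mathbb E[F(J_xT)\pi_q(y)]=\mathcal N\rho_q(x,y)$. By Lemma 4, $\pi_q(y)$ is a polynomial in $W$ of fixed degree with coefficients at most $N^C$. Its fourth moment given $(a_x,b_x)=(a,0)$, $a\in\mathcal I$, is thus at most $N^C$. By Lemma 8, inserting the indicator of stability at $x$ costs at most $e^{-cN}\mathcal N$.

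**Conclusion.** Expand the square, and use Lemma 10 for the pairs with $|r|>r_0$. We obtain
$$\mathbb E\Big\|\frac1{\mathcal N}\sum_{x\in\mathcal C'}Y(x)-\sum_{q\le Q}X_q\Big\|^2=\iint_{B^2}\langle Y(x),Y(y)\rangle\Big[\mathbf 1_{|r|\le r_0}\sum_{q\ge0}\rho_q-\sum_{q\le Q}\rho_q\Big]d\sigma\,d\sigma+O(e^{-cN}).$$
By Lemma 7, the bracket has absolute value at most $Cw^{(k-2)(Q+1)}e^{Nw^2/8}$, on both sides of $|r|=r_0$. By (13), the integral is $O(N^{-\ell/2}\epsilon^{2(Q+1)})$. Lemma 9 lets us replace $\mathcal C'$ by $\mathcal C$. ∎

## SM5: Operator norms

We prove Lemma 6. Let $U\in\mathcal H_\ell$ have unit norm, and let $h=\langle U,x^{\otimes k}\rangle$. The Funk–Hecke formula gives
$$\int h^2d\sigma=P_\ell(1)^{-1}\iint P_\ell(r)r^k\,d\sigma\,d\sigma\le CN^{-(k+\ell)/2}.$$
The function $h$ is a Laplace eigenfunction with eigenvalue $O(N)$. Its spherical derivatives therefore satisfy $\int\|\nabla h\|^2\le CN\int h^2$ and, by Bochner's formula, $\int\|\nabla^2h\|^2\le CN^2\int h^2$. It follows that
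$$Na^2+\|b\|^2+N^{-1}\big((\operatorname{tr}G)^2+\|G\|^2\big)$$
has integral at most $C\epsilon^2N^{-\ell/2}$. This is a nonnegative polynomial in $x$ of bounded degree. By hypercontractivity [17], its $L^2(\sigma)$ and $L^1(\sigma)$ norms are comparable, uniformly in $N$. This proves (5).

Now let $X$ be a centred random traceless matrix whose law is invariant under orthogonal maps fixing $v$. For every unit $u\perp v$,
$$\mathbb E(u^\top X^\perp u)^2\le CN^{-2}\,\mathbb E\|X\|^2.\tag{14}$$
If $X$ is Gaussian, a union bound over a $1/4$-net of size $9^N$ gives $\|X^\perp\|_{\rm op}=O_P(N^{-1/2}\|X\|_{L^2})$. With Proposition 5, this is the claim for $X_1-X_1^0$.

Split $X_2$ into the orthogonal pieces $X_2^{\ell\ell'}$, $\ell\le\ell'$, that are Wick bilinear in $(W_\ell,W_{\ell'})$. Each has an invariant law and $L^2$ norm $O(\epsilon^2N^{-1/2})$. The variable $u^\top(X_2^{\ell\ell'})^\perp u$ is a centred Gaussian quadratic form. By (14), its kernel $\mathsf A$ satisfies $\|\mathsf A\|\le C\epsilon^2N^{-3/2}$.

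For every unit $u$, the function $u^\top Y_2u$ has $L^2(\sigma)$ norm $O(1/N)$. Lemma 4, (5) and Hölder's inequality then give $\|\mathsf A\|_{\rm op}\le C\epsilon^2N^{-1-(\ell+\ell')/4}$.

By the Hanson–Wright inequality, the form exceeds $C(\sqrt t\,\|\mathsf A\|+t\|\mathsf A\|_{\rm op})$ in absolute value with probability at most $2e^{-t}$. Taking $t=3N$ and the same net, we get with high probability
$$\|(X_2^{\ell\ell'})^\perp\|_{\rm op}\le C\epsilon^2\big(N^{-1}+N^{-(\ell+\ell')/4}\big).$$
This suffices when $\ell+\ell'\ge4$. Apart from $X_2^{11}$, two pieces remain. By symmetry, $(X_2^{00})^\perp=0$. The piece $X_2^{02}$ is a standard normal variable times an independent Gaussian matrix, so the Gaussian case gives $\|(X_2^{02})^\perp\|_{\rm op}=O_P(\epsilon^2/N)$. ∎
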